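# Short Proofs of Error Bound and Level Set Results for a Class of NCP-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Yamashita and Fukushima introduced a class of merit functions for the nonlinear complementarity problem (NCP). Under growth assumptions on the component functions, they obtained a global error bound for uniform $P$-functions and bounded level sets for monotone, strictly feasible problems. We derive each result, under the original assumptions, from one common observation and one chain of inequalities. The error bound no longer needs an auxiliary merit function or a comparison lemma, and the level set result no longer needs subsequences. We also show, without a fixed point theorem, that the solution appearing in the error bound exists when the uniform $P$-function is continuous.

**Key words:** Nonlinear complementarity problem, merit function, uniform $P$-function, error bound, bounded level sets.

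## 1. Introduction

Given $F:\mathbb{R}^n\to\mathbb{R}^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0,\qquad i=1,\ldots,n.$$

It is often treated by minimizing a merit function, here a nonnegative function whose zeros are the solutions. Building on work of Luo and Tseng [1], Kanzow, Yamashita and Fukushima [2] proposed the merit functions

$$g(x)=\sum_{i=1}^n\Big(\psi_0\big(x_iF_i(x)\big)+\psi_i\big(-x_i,-F_i(x)\big)\Big).\tag{1}$$

Here $\psi_0:\mathbb{R}\to[0,\infty)$ and $\psi_1,\ldots,\psi_n:\mathbb{R}^2\to[0,\infty)$ are continuous, and $\psi_i(t)=0$ exactly when $t\le0$. The symbol $g$ has this meaning throughout.

Our main subject is their error bound [2, Theorem 3.1]: if $F$ is a uniform $P$-function and the $\psi_i$ have growth of order $p$, then the squared distance from $x$ to the solution is at most a constant multiple of $g(x)^{1/p}$. No Lipschitz condition is imposed on $F$. We also treat their other principal result [2, Theorem 4.1]: under a weaker growth assumption, $g$ has bounded level sets for monotone, strictly feasible problems. Related NCP-functions were later studied by Sun and Qi [3], Chen, Chen and Kanzow [4], and Chen, Huang and She [5]. We know of no proofs of the two theorems that are simpler than the original ones, so we compare our arguments with those.

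In [2], the distance to the solution is first bounded in terms of the auxiliary merit function

$$g_I^1(x)=\sum_{i=1}^n\big([x_iF_i(x)]_++[-F_i(x)]_++[-x_i]_+\big).$$

A separate lemma, for whose proof the reader is referred to [1], then gives $g_I^1\le\kappa g^{1/p}$. The existence of the solution is taken for granted. For continuous $F$, existence is a theorem of Moré [6], whose usual proof rests on Brouwer's fixed point theorem; see also [7, 8] for approaches through homeomorphisms. The level set theorem is proved in [2] by contradiction, with repeated passage to subsequences.

We remove the auxiliary function, the comparison lemma, the fixed point theorem and the subsequences. The point is that the arguments of the $\psi_i$ need only a common upper bound, and such a bound can be read off from one term of (1) at a time. We retain from [2] the step of multiplying out the inequality that defines the class of $F$. The two classes are as follows.

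**(a)** $F$ is a *uniform $P$-function* with modulus $\mu>0$ if

$$\max_{1\le i\le n}(x_i-y_i)\big(F_i(x)-F_i(y)\big)\ge\mu\|x-y\|^2\quad\text{for all }x,y\in\mathbb{R}^n.\tag{2}$$

**(b)** $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y\in\mathbb{R}^n$.

Section 2 contains the common observation. It is applied to error bounds in Section 3 and to level sets in Section 4. Section 5 deals with existence, and Section 6 gives some final remarks. None of the proofs depends on a cited result.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $l_1$ and maximum norms. Vector inequalities and the positive part $[t]_+$ are understood componentwise.

## 2. A componentwise estimate

The next lemma is the only estimate for $g$ that we need.

**Lemma 2.1** *Let $c,r\ge0$ be such that, for $i=0,\ldots,n$, we have $\psi_i(t)>c$ whenever some component of $t$ exceeds $r$. Then $g(x)\le c$ implies*

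$$x_iF_i(x)\le r,\qquad -x_i\le r,\qquad -F_i(x)\le r,\qquad i=1,\ldots,n.\tag{3}$$

**Proof.** Otherwise one of the nonnegative terms in (1) would by itself exceed $c$. □

## 3. Global error bounds

We use the growth condition of [2, Assumption 3.1].

**Assumption 3.1** *There are $p>0$ and $\tau>0$ with $\psi_i(t)\ge\tau\|[t]_+\|^p$ for all $t$ and all $i=0,\ldots,n$.*

The following is [2, Theorem 3.1], with an explicit constant.

**Theorem 3.1** *Let $F$ be a uniform $P$-function with modulus $\mu$, let $x^*$ solve the NCP, and let Assumption 3.1 hold. Then*

$$\|x-x^*\|^2\le\frac{1+\|x^*+F(x^*)\|_\infty}{\mu}\left(\frac{g(x)}{\tau}\right)^{1/p}\quad\text{for all }x\in\mathbb{R}^n.\tag{4}$$

**Proof.** By Assumption 3.1, Lemma 2.1 applies with $c=g(x)$ and $r=(g(x)/\tau)^{1/p}$. Let $i$ attain the maximum in (2) for $y=x^*$. Since $x_i^*$ and $F_i(x^*)$ are nonnegative and have product zero, (3) gives

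$$\mu\|x-x^*\|^2\le x_iF_i(x)-x_i^*F_i(x)-F_i(x^*)x_i\le\big(1+x_i^*+F_i(x^*)\big)\,r.\qquad\square$$

As $g$ vanishes at every solution, (4) also shows that $x^*$ is the only solution. Its existence, which [2] presupposes, is proved for continuous $F$ in Section 5.

The next example shows that little is lost in this proof, and that the route through $g_I^1$ cannot in general give the same constant.

**Example 3.1** Let $\psi_i(t)=\|[t]_+\|^p$ for all $i$. In each case below, $\tau=\mu=1$ and $x^*=0$.

**(i)** For $n=1$ and $F(x)=x$, we have $g(x)=x^{2p}$ when $x\ge0$. Thus (4) is an equality for all $x\ge0$, and no other exponent of $g$ is possible.

**(ii)** For $n=1$ and $F(x)=x+q$ with $q>0$, we have $g(-q)=q^p$. Any valid constant is therefore at least $q$, while the constant in (4) is $1+q$.

**(iii)** For $F(x)=x$ on $\mathbb{R}^n$, the constant in (4) is $1$. At $x=(1,\ldots,1)$ we have $g_I^1(x)=g(x)=n$. Hence the comparison $g_I^1\le\kappa g^{1/p}$ forces $\kappa\ge n^{1-1/p}$, which is unbounded in $n$ if $p>1$.

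## 4. Bounded level sets

We turn to the sets $\mathcal{L}(c)=\{x\in\mathbb{R}^n\mid g(x)\le c\}$, under the weaker condition of [2, Assumption 4.1].

**Assumption 4.1** *For $i=0,\ldots,n$, we have $\psi_i(t)\to\infty$ as $\|[t]_+\|\to\infty$.*

For each $c\ge0$, this assumption supplies an $r\ge0$ as in Lemma 2.1. With that $r$, the inequalities (3) hold on all of $\mathcal{L}(c)$.

The NCP is called strictly feasible if $F(\hat x)>0$ for some $\hat x>0$. The next theorem therefore contains [2, Theorem 4.1].

**Theorem 4.1** *Let $F$ be monotone, let $F(\hat x)>0$ for some $\hat x\ge0$, and let Assumption 4.1 hold. Then $\mathcal{L}(c)$ is bounded for every $c\ge0$.*

**Proof.** By monotonicity and (3), every $x\in\mathcal{L}(c)$ satisfies

$$\langle x-\hat x,F(\hat x)\rangle\le\langle x,F(x)\rangle-\langle\hat x,F(x)\rangle\le(n+\|\hat x\|_1)\,r.$$

Since $F(\hat x)>0$, this linear bound on $x$ and the bounds $x_i\ge-r$ confine $x$ to a fixed simplex. □

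The first inequality in this proof is (8) of [2]. Reading it as an explicit bound is an idea of Mangasarian and McLinden [9], who used it to bound solutions. For a version concerning feasible approximate solutions, see [10, Lemma 1.2]. Lemma 2.1 makes the idea applicable to the infeasible points of $\mathcal{L}(c)$ as well.

The remaining level set result, [2, Theorem 4.2], is adapted there from [1] and stated without a detailed proof. It also follows from (3).

**Theorem 4.2** *Let Assumption 4.1 hold. Suppose that*

$$\liminf_{k\to\infty}\frac{\max_i x_i^kF_i(x^k)}{\|x^k\|}>0$$

*whenever $\|x^k\|\to\infty$, $[-x^k]_+/\|x^k\|\to0$ and $[-F(x^k)]_+/\|x^k\|\to0$. Then $\mathcal{L}(c)$ is bounded for every $c\ge0$.*

**Proof.** Suppose that $x^k\in\mathcal{L}(c)$ and $\|x^k\|\to\infty$. By (3), the vectors $[-x^k]_+$ and $[-F(x^k)]_+$ are bounded, so the lower limit above is positive. This contradicts $\max_i x_i^kF_i(x^k)\le r$. □

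## 5. Existence of the solution

The uniform $P$-property alone does not guarantee a solution. For $n=1$, the function equal to $x-2$ for $x<1$ and to $x$ for $x\ge1$ satisfies (2) with $\mu=1$, but it is negative at the origin and has no zero. Hence [2, Theorem 3.1] must be read as assuming either that a solution exists or that $F$ is continuous. Theorem 3.1 settles the first reading, and together with the next result it settles the second.

The result is due to Moré [6]. Induction on the dimension is a classical device for $P$-matrices and $P$-functions [11, 12], and we claim no priority for it. Here it reduces the problem to the intermediate value theorem.

**Theorem 5.1** *If $F$ is a continuous uniform $P$-function, then the NCP has a solution.*

**Proof.** We use induction on $n$. For each $t\in\mathbb{R}$, choose a point $x(t)$ with $x_n(t)=t$ that satisfies the NCP conditions for all indices $i<n$. For $n=1$, take $x(t)=t$. For $n>1$, such a point exists by the induction hypothesis, because (2) shows that $u\mapsto(F_i(u,t))_{i<n}$ is a continuous uniform $P$-function on $\mathbb{R}^{n-1}$. Put $h(t)=F_n(x(t))$.

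Apply (2) to $x(t)$ and $x(s)$, where $t\ne s$. For $i<n$, the $i$th product equals $-x_i(t)F_i(x(s))-x_i(s)F_i(x(t))\le0$. The maximum is positive, so it is attained at $i=n$, and

$$\mu(t-s)^2\le\mu\|x(t)-x(s)\|^2\le(t-s)\big(h(t)-h(s)\big).\tag{5}$$

Thus $h$ is increasing, and hence bounded on bounded intervals. Letting $t\to s$ in (5) now shows that $x(\cdot)$ is continuous, and therefore so is $h$.

If $h(0)\ge0$, then $x(0)$ solves the NCP. Otherwise, since (5) gives $h(t)\ge h(0)+\mu t$ for $t>0$, the function $h$ has a zero $t^*>0$. Then $x(t^*)$ solves the NCP. □

## 6. Final remarks

The theorems above belong to [2] and [6]; our contribution is the simpler derivation and the constant in (4). The proofs of Theorems 3.1, 4.1 and 4.2 use neither the continuity of $F$ nor that of the $\psi_i$. They use the form of $g$ only through the fact that it dominates each of the $2n$ terms in (1). Consequently, under the same assumptions, these three theorems remain true if the sum of those terms is replaced by their maximum, or by any larger function.
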